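# A Short Proof of the Consistency of the Context Algorithm for Strongly Mixing Processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the theorem of Ferrari and Wyner that the Context algorithm recovers the context tree of a geometrically α-mixing process up to a growing depth. The only outside results it uses are Pinsker's inequality and Bernstein's inequality for independent variables. The cut-off is unchanged, and one inequality replaces the four conditions on the truncated tree. The original statement has a weaker separation condition than its proof requires, and we show that it is false for some parameter values. We prove it as stated for all the other values, and for every value under the condition that the original proof requires.

Key words: Context algorithm, context tree, likelihood ratio, period of a word, strong mixing.

Running Heading: Consistency of the Context algorithm

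## 1 Introduction

How much of the past is needed to predict a categorical time series may depend on what that past is. A context tree records this dependence, and the Context algorithm of Rissanen (1983) estimates the tree by pruning. For a process of infinite order, a finite sample can reveal only part of the tree. The main theorem of Ferrari & Wyner (2003), their Theorem 1, asserts that the algorithm is asymptotically correct down to a depth $d_n$ which grows with the sample size $n$.

We prove this theorem by two short arguments. To rule out spurious branches, we bound the pruning statistic by a likelihood ratio. The ratio has mean at most one, and it equals one when the word under test is absent from the sample. This is enough to sum the error probabilities over words of all lengths. To show that true branches survive, we estimate word counts over a fixed range of times. The transition probabilities then follow by normalization.

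The original statement needs a correction, because it fails on part of its parameter range. Theorem 2 identifies that part exactly, and our proof covers all the rest.

Sections 2 and 3 describe the tree and its estimator. Section 4 states the results and compares them with earlier work, and Section 5 concludes. The proofs are in the Appendix.

## 2 Variable length Markov chains

### 2.1 Definition

Let $\{X_t:t\in\mathbb Z\}$ be a stationary process on an alphabet $\mathcal X$ of $m$ letters. We exclude the trivial case of an almost surely constant process. Words are written with the most recent letter first, so a word $w$ of length $|w|$ *occurs at time $t$* if $X_tX_{t-1}\cdots X_{t-|w|+1}=w$. The empty word occurs at all times. We write $P(w)$ for the probability of an occurrence at a given time, and $P(x|w)=P(xw)/P(w)$.

**Definition 1**
A word $w$ is *sufficient* if, almost surely on the event that $w$ occurs at time $0$, the law of $X_1$ given $X_0,X_{-1},\ldots$ is $P(\cdot|w)$. A *context* is a sufficient word with no sufficient proper prefix.

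Every extension $wu$ of a sufficient word $w$ is sufficient. If all words of some length are sufficient, the process is a variable length Markov chain. We do not assume this.

### 2.2 Tree representation

**Definition 2**
The *context tree* $\tau$ is the complete $m$-ary tree whose internal nodes are the words that are not sufficient. The children of $w$ are the words $wu$, $u\in\mathcal X$.

The leaves of $\tau$ are the contexts, and $\tau$ may have infinite branches. Ferrari and Wyner allow sibling leaves with the same transition law to be lumped. A *state* is thus a single leaf or such a group of leaves. The probability of a state is the sum of the probabilities of its members.

## 3 The Context algorithm

Given $X_1,\ldots,X_n$, let $N(w)$ be the number of times $t\in[|w|,n]$ at which $w$ occurs. Let $T(w)$ be the set of those times which are less than $n$, and put

$$M(w)=|T(w)|=\sum_{x\in\mathcal X}N(xw),\qquad \widehat P(x|w)=\frac{N(xw)}{M(w)}.$$

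Then $M(w)\le N(w)\le M(w)+1$ and $T(wu)\subseteq T(w)$. Let $D(p,q)=\sum_x p(x)\log(p(x)/q(x))$. Pinsker's inequality states that $D(p,q)\ge\frac12\|p-q\|_1^2$. The pruning statistic and the cut-off are

$$\Delta(wu)=N(wu)\,D\big(\widehat P(\cdot|wu),\widehat P(\cdot|w)\big),\qquad u\in\mathcal X, \tag{1}$$

$$K_n\sim C\log n,\qquad C>2m+3. \tag{2}$$

**Step 1.** Start from the tree of all words $w$ with $N(w)\ge2$.

**Step 2.** Remove each terminal node $wu$ with $\Delta(wu)<K_n$.

**Step 3.** Iterate Step 2 until the tree is stable, and supply the missing children of its internal nodes. The result is $\widehat\tau_n$.

Call $wu$ *significant* if $N(wu)\ge2$ and $\Delta(wu)\ge K_n$. Pruning along a branch stops at the deepest significant word. Hence *the internal nodes of $\widehat\tau_n$ are exactly the proper prefixes of significant words*.

*Remark 1.* Two trees are equal when they have the same internal nodes. This is the sense in which Ferrari and Wyner use equality: their error event is that some branch is too short or too long. The grouping of siblings is not compared.

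## 4 Consistency

**Definition 3**
For a nondecreasing sequence of positive integers $d_n$, let $\tau_n$ and $\widehat\tau_n^{tr}$ be the trees $\tau$ and $\widehat\tau_n$ cut at depth $d_n$. Let $\Gamma_n$ be the smallest probability of a state of $\tau_n$. Let $\Upsilon_n$ be the smallest $L_1$-distance between the transition law of a state of $\tau_n$ and that of its parent.

**Definition 4**
The mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$.

*Assumption 1.* There are $C_\alpha>0$ and $\nu\in(0,1)$ such that $\alpha(k)\le C_\alpha\nu^k$ for all $k\ge1$.

*Assumption 2.* There is $\theta>0$ such that $n\Gamma_n\Upsilon_n^2\ge(\log n)^{1+\theta}$ for all large $n$.

For an independent process $\tau_n$ is just the root, and Assumption 2 is void. A separation condition of this form appears for finite trees in Bühlmann & Wyner (1999).

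Ferrari and Wyner impose Assumption 1 and continuity of the transition probabilities. They then fix $\theta>0$, $\sigma\in(0,1)$, $\delta\in(0,\sigma)$ and $\gamma\in(0,(1-\sigma)/2)$, and require for large $n$ that

$$d_n\le n^\delta,\qquad \Gamma_n\ge n^{-\gamma},\qquad P(x|w)\ge\frac1n\ \text{ for all $x$ and all states $w$ of $\tau_n$}, \tag{3}$$

$$\Upsilon_n^2\ge\frac{(\log n)^{1+\theta}}{\big(n\Gamma_n^{(1-\sigma)/2}\big)^{1-\sigma}}. \tag{4}$$

However, the inequality numbered (13) in their proof requires the stronger condition

$$\Upsilon_n^2\ge\frac{(\log n)^{1+\theta}}{(n\Gamma_n)^{1-\sigma}}. \tag{5}$$

Theorem 2 treats both versions.

Their proof, which follows Bühlmann & Wyner (1999), separates underestimation from overestimation. We keep this division and the use of Pinsker's inequality. For underestimation, they apply an exponential inequality of Bosq (1996) twice. One application rests on a mixing property, asserted without proof, of the letters that follow successive visits to a word. We need neither the inequality nor that property. For overestimation, they use the change of measure of Weinberger *et al.* (1995) and count the distinct words in the sample. We borrow both ideas. The one-line inequality (8) below replaces their second auxiliary measure and their lower bound on the transition probabilities.

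The closest later proof that we know is that of Garivier & Leonardi (2011). They bound overestimation without any mixing assumption, using a self-normalized martingale inequality proved by peeling and applied conditionally on the occurrence of a word. Their bound tends to zero for $C>2m^2$, which is more restrictive than (2). Their underestimation theorem concerns a fixed depth, under weak non-nullness and a summable continuity rate. Csiszár & Talata (2006) and Galves & Leonardi (2008) treat other estimators at a fixed depth. Belloni & Oliveira (2017) analyse a different pruning rule under β-mixing.

**Theorem 1**
If Assumptions 1 and 2 hold, then

$$\mathbb P\big[\widehat\tau_n^{tr}=\tau_n\big]\longrightarrow1\qquad(n\to\infty).$$

**Theorem 2**
Fix $\theta,\sigma,\delta,\gamma$ as above, and put $\kappa=\sigma-\gamma\big(1-(1-\sigma)^2/2\big)$.

(i) Assumption 1, (3) and (5) imply $\mathbb P[\widehat\tau_n^{tr}=\tau_n]\to1$.

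(ii) If $\kappa\ge0$, then Assumption 1, (3) and (4) imply $\mathbb P[\widehat\tau_n^{tr}=\tau_n]\to1$.

(iii) If $\kappa<0$, there are a process with continuous transition probabilities and a sequence $d_n\to\infty$ which satisfy Assumption 1, (3) and (4), but for which $\mathbb P[\widehat\tau_n^{tr}=\tau_n]\to0$.

The process in (iii) is the following variant of Example 3 of Ferrari and Wyner.

*Example 1.* Let $0<\rho_2<\rho_1<1$, and let $\{Y_t\}$ be the stationary Markov chain on $\{0,1,2\}$ with these transitions. From $0$ it moves to $i\in\{1,2\}$ with probability $\rho_i/2$, and otherwise stays. From $i\in\{1,2\}$ it stays with probability $\rho_i$, and otherwise moves to $0$. Put $X_t=1_{\{Y_t\ne0\}}$ and $d_n=\lceil\log n\rceil$.

For instance, $\rho_1=e^{-0.4}$ and $\rho_2=e^{-0.75}$ give $\Gamma_n\asymp n^{-0.4}$ and $\Upsilon_n^2\asymp n^{-0.7}$. Then (3) and (4) hold with $\sigma=0.1$ and $\gamma=0.42$. Yet $n\Gamma_n\Upsilon_n^2\to0$, and the last level of $\tau_n$ goes undetected.

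*Remark 2.* Lemma 3 below, with $\eta_n$ an arbitrarily small multiple of $\Upsilon_n$, also controls the transition probabilities. Under Assumptions 1 and 2 it gives $\|\widehat P(\cdot|v)-P(\cdot|v)\|_1=o_P(\Upsilon_n)$, uniformly over all words with $P(v)\ge\Gamma_n/m$.

*Remark 3.* The devices in Lemmas 1–3 are classical, and we prove what we use of them. Doubling with gaps resembles the Cantor-type construction of Merlevède *et al.* (2009). For the replacement of α-mixing variables by independent copies, see Bradley (1983). For the role of periods in overlapping occurrences of a word, see Guibas & Odlyzko (1981).

## 5 Conclusions

Under geometric α-mixing, the Context algorithm recovers the truncated tree as soon as $n\Gamma_n\Upsilon_n^2\ge(\log n)^{1+\theta}$. Continuity and the three conditions in (3) can be dropped. In Example 1 recovery fails when $n\Gamma_n\Upsilon_n^2\to0$, so this condition is sharp up to the logarithmic factor.

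## Appendix

**Proof of Theorem 1.** Lemmas 1–3 deal with underestimation, and Lemma 4 with overestimation.

**Lemma 1**
Under Assumption 1 there are integers $h=h_n\asymp\log n\,\log\log n$ such that every word of probability at least $1/n$ is shorter than $h$.

*Proof.* The sequence $\mu(k)=\max_{|v|=k}P(v)$ is nonincreasing, and $\mu(1)<1$. Ignoring the middle $g$ letters of a word gives

$$\mu(2k+g)\le\mu(k)^2+\alpha(g).$$

The limit of $\mu$ is therefore at most its own square, so it is zero. Choose an integer $s$ with $\mu(s)\le\frac14$ and $\alpha(si)\le\frac14\,2^{-i}$ for all $i\ge1$. Induction on $j$, with $g=s2^{j+1}$, gives

$$\mu\big(s(j+1)2^j\big)\le\tfrac12\,2^{-2^j},\qquad j\ge0.$$

Take $j=\lceil\log_2\log_2n\rceil$ and $h=s(j+1)2^j$. ∎

**Lemma 2**
Let $Z_1,\ldots,Z_l$ take integer values in $[0,B]$, and let them be functions of the process on successive time intervals at least $h$ apart. If $S=\sum_iZ_i$ has mean at most $\lambda$ and $0<\varepsilon\le1$, then

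$$\mathbb P\big[|S-\mathbb ES|>\varepsilon\lambda\big]\le2\exp\Big(-\frac{\varepsilon^2\lambda}{3B}\Big)+l(B+1)\alpha(h).$$

*Proof.* Replace $Z_l,Z_{l-1},\ldots$ in turn by independent copies. When replacing $Z_i$, condition on the copies already introduced, and split the event according to the at most $B+1$ values of the $i$th variable. The probability of each piece changes by at most $\alpha(h)$. The total change is thus at most $l(B+1)\alpha(h)$.

For independent summands in $[0,B]$, Bernstein's inequality (Boucheron *et al.*, 2013, Chapter 2) reads

$$\mathbb P\big[|S-\mathbb ES|>y\big]\le2\exp\Big(-\frac{y^2}{2\operatorname{Var}S+2By/3}\Big).$$

Here $\operatorname{Var}S\le B\lambda$, and we take $y=\varepsilon\lambda$. ∎

**Lemma 3**
Let Assumption 1 hold. Let $\pi_n,\eta_n\in(0,1]$ satisfy $n\pi_n\eta_n^2\ge c(\log n)^{1+\theta}$ for some $c,\theta>0$ and all large $n$. With probability tending to one, all words $v$ with $P(v)\ge\pi_n$ satisfy

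$$M(v)\ge n\pi_n/4,\qquad\big\|\widehat P(\cdot|v)-P(\cdot|v)\big\|_1\le\eta_n. \tag{6}$$

*Proof.* Take $h$ from Lemma 1, and $n$ so large that $\pi_n\ge1/n$ and $h\le n/2$. The words in question are shorter than $h$, and there are at most $n$ of each length. Put

$$\lambda_v=(n-|v|)P(v)\ge\frac{n\pi_n}2,\qquad\varepsilon=\frac{\eta_n}{4m},\qquad\beta=\frac{n\pi_n\varepsilon^2}{18h}.$$

Fix such a word $v$ and a letter $x$, so that $\mathbb EN(xv)=\lambda_vP(x|v)\le\lambda_v$. Let $r\le h$ be the least period of $xv$, that is, the least positive integer such that letters $r$ places apart in $xv$ agree. Two occurrences of $xv$ are at least $r$ apart.

Cut the times $|v|+1,\ldots,n$ into blocks of length $2h$, the last possibly shorter. Each block holds at most $2h/r+1\le3h/r$ occurrences. The counts in blocks of the same parity depend on intervals at least $h$ apart. Lemma 2, applied to each parity with $B=3h/r$ and $\lambda=\lambda_v$, gives

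$$\mathbb P\big[|N(xv)-\lambda_vP(x|v)|>2\varepsilon\lambda_v\big]\le4e^{-r\beta}+4nh\,\alpha(h). \tag{7}$$

A word of period $r$ is determined by its length and its first $r$ letters, so at most $hm^r$ of the words $xv$ have least period $r$. The union of the events in (7) therefore has probability at most

$$4h\sum_{r\ge1}\big(me^{-\beta}\big)^r+4mn^2h^2\alpha(h).$$

This tends to zero, because $\beta/\log h\to\infty$ and $h/\log n\to\infty$.

Outside that union, the vector $(N(xv)/\lambda_v)_{x\in\mathcal X}$ is within $2m\varepsilon=\eta_n/2$ of $P(\cdot|v)$ in $L_1$. Its total mass $M(v)/\lambda_v$ is then within $\eta_n/2\le1/2$ of one, which gives the first part of (6). Normalizing the vector moves it by at most $\eta_n/2$ and produces $\widehat P(\cdot|v)$, which gives the second part. ∎

The next lemma uses neither mixing nor stationarity.

**Lemma 4**
Let $X_1,\ldots,X_n$ have any joint law, and let $W$ be a set of words. Suppose that for each $w\in W$ there is a distribution $p_w$ such that, for all $t<n$, the law of $X_{t+1}$ given $X_1,\ldots,X_t$ is almost surely $p_w$ on $\{t\in T(w)\}$. Then

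$$\mathbb P\big[wu\text{ is significant for some }w\in W,\ u\in\mathcal X\big]\le m(n+1)^{2m+3}e^{-K_n}.$$

*Proof.* Fix $w\in W$ and $u\in\mathcal X$. For fixed distributions $q,q'$ on $\mathcal X$, let

$$L(q,q')=\prod_{t\in T(wu)}\frac{q(X_{t+1})}{p_w(X_{t+1})}\ \prod_{t\in T(w)\setminus T(wu)}\frac{q'(X_{t+1})}{p_w(X_{t+1})}.$$

The denominators are almost surely positive. The factor for time $t$, taken to be one if $t\notin T(w)$, has conditional mean at most one given $X_1,\ldots,X_t$. Hence $\mathbb EL\le1$. Since $L=1$ when $M(w)=0$,

$$\mathbb E\big[L\,1_{\{M(w)>0\}}\big]=\mathbb EL-\mathbb P[M(w)=0]\le\mathbb P[M(w)>0]. \tag{8}$$

Suppose that $wu$ is significant, so that $M(w)\ge M(wu)\ge1$. Evaluate $L$ at $q=\widehat P(\cdot|wu)$ and $q'=\widehat P(\cdot|w)$. We have $q'(x)\ge1/n$ whenever $q(x)>0$, so $D(q,q')\le\log n$. As $M(wu)\ge N(wu)-1$,

$$\log L(q,q')=M(wu)D(q,q')+M(w)D(q',p_w)\ge\Delta(wu)-\log n\ge K_n-\log n.$$

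This pair $(q,q')$ is determined by $2m$ counts, so it lies in a fixed set of at most $(n+1)^{2m}$ pairs. Markov's inequality and (8), applied to each pair in that set, give

$$\mathbb P[wu\text{ is significant}]\le(n+1)^{2m}\,ne^{-K_n}\,\mathbb P[M(w)>0].$$

Every sample has at most $n^2$ words with $M(w)>0$, so $\sum_w\mathbb P[M(w)>0]\le n^2$. Now sum over $w$ and $u$. ∎

*No underestimation.* We may suppose that $\tau_n$ has an internal node. From each state of $\tau_n$ select a most probable member $wu$. Then

$$P(w)\ge P(wu)\ge\Gamma_n/m,\qquad\|P(\cdot|wu)-P(\cdot|w)\|_1\ge\Upsilon_n.$$

Apply Lemma 3 with $\pi_n=\Gamma_n/m$ and $\eta_n=\Upsilon_n/4$. With probability tending to one, all selected words have $N(wu)\ge n\Gamma_n/(4m)\ge2$ and $\|\widehat P(\cdot|wu)-\widehat P(\cdot|w)\|_1\ge\Upsilon_n/2$. Pinsker's inequality and Assumption 2 then give, for large $n$,

$$\Delta(wu)\ge\frac{n\Gamma_n\Upsilon_n^2}{32m}\ge K_n.$$

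So all selected words are significant. Every internal node of $\tau_n$ is a proper prefix of one of them, and is therefore internal in $\widehat\tau_n^{tr}$.

*No overestimation.* Apply Lemma 4 to the set of sufficient words. By (2), with probability tending to one no significant word has a sufficient parent, and hence none has a sufficient proper prefix. Every internal node of $\widehat\tau_n^{tr}$ is then internal in $\tau_n$. Theorem 1 follows. ∎

**Proof of Theorem 2.** (i) Condition (5) gives $n\Gamma_n\Upsilon_n^2\ge(n\Gamma_n)^\sigma(\log n)^{1+\theta}$, and $n\Gamma_n\ge1$ by (3). So Theorem 1 applies.

(ii) Conditions (3) and (4) give

$$n\Gamma_n\Upsilon_n^2\ge n^\sigma\,\Gamma_n^{1-(1-\sigma)^2/2}(\log n)^{1+\theta}\ge n^\kappa(\log n)^{1+\theta},$$

and Theorem 1 applies again.

(iii) Since $\kappa<0$, we can choose $a\in(0,\gamma)$ close to $\gamma$, and then $b$, such that

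$$1-a<b<1-\sigma-a(1-\sigma)^2/2. \tag{9}$$

Take Example 1 with $\rho_1=e^{-a}$ and $\rho_2=\phi\rho_1$, where $\phi=e^{-b/2}$. Write $d=d_n$.

*Check of the assumptions.* The chain $\{Y_t\}$ is finite, irreducible and aperiodic, so Assumption 1 holds. The letter $0$ reveals the state of the chain, so each word $1^k0$ is sufficient. For $k\ge0$,

$$P(1^k0)=\frac{P(0)}2\big(\rho_1^k+\rho_2^k\big),\qquad P(1^k)=\sum_{j\ge k}P(1^j0)=\frac{P(0)}2\Big(\frac{\rho_1^k}{1-\rho_1}+\frac{\rho_2^k}{1-\rho_2}\Big).$$

With $f(z)=(\rho_1+\rho_2z)/(1+z)$ and $c=(1-\rho_1)/(1-\rho_2)\in(0,1)$, it follows that

$$P(1|1^k0)=f(\phi^k),\qquad P(1|1^k)=f(c\phi^k).$$

These probabilities lie in $[\rho_2,\rho_1]$ and tend to $\rho_1$. The transition probabilities are therefore continuous and bounded away from zero.

The values $f(\phi^k)$ are distinct, so no word $1^k$ is sufficient. The leaves of $\tau_n$ are thus $1^d$ and the words $1^k0$ with $0\le k<d$. Since $|f'|$ is bounded above and away from zero on $[0,1]$,

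$$\Gamma_n\asymp\rho_1^d\asymp n^{-a},\qquad\Upsilon_n^2\asymp\phi^{2d}\asymp n^{-b}.$$

Hence (3) holds, and (4) follows from the right inequality in (9).

*Failure of recovery.* Let $P_n$ be the law of $(X_t)_{t\le n}$. Define a second law $Q_n$ which agrees with $P_n$ up to time $0$. After that it uses the same transition probabilities, except that a past beginning with $1^{d-1}$ is followed by $1$ with probability $\rho_1$.

Under $Q_n$, Lemma 4 applies to the set of words beginning with $1^{d-1}$. On the event $\{\widehat\tau_n^{tr}=\tau_n\}$, the word $1^{d-1}$ is a proper prefix of a significant word. This event therefore has $Q_n$-probability tending to zero.

By the chain rule for relative entropy and the bound $D(p,q)\le\sum_x(p(x)-q(x))^2/q(x)$,

$$D(P_n,Q_n)\le n\sum_{k\ge d-1}P(1^k0)\,\frac{(f(\phi^k)-\rho_1)^2}{\rho_1(1-\rho_1)}=\mathcal O\big(n\rho_1^d\phi^{2d}\big)=\mathcal O\big(n^{1-a-b}\big).$$

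This tends to zero by the left inequality in (9). By Pinsker's inequality, so does the total variation distance between $P_n$ and $Q_n$. Thus $\mathbb P[\widehat\tau_n^{tr}=\tau_n]\to0$. ∎
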